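\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\title[On the discrete max-plus transportation problem]
{On a short solution of the discrete max-plus transportation problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the theorem of Barrios, Mayorga
and Stepanov that solves the discrete max-plus (tropical) optimal
transportation problem. The constraint on a row or column can be restricted
to the cells where the crossing column or row has at least the same weight.
After this the problem falls into independent parts, each solved by
inspection. We also reprove their three theorems on random costs. In
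particular, a count of cells, used in place of the Bollob\'as--Thomason
theorem, shows that uniqueness of the optimal plan is exponentially rare.
\end{abstract}

\maketitle

\section{Introduction}

This note concerns the max-plus counterpart of the discrete
Monge--Kantorovich problem, posed and solved by Barrios, Mayorga and
Stepanov in~\cite{BMS}. Its purpose is to simplify the proof of their main
result, \cite[Theorem~4.7]{BMS}. We first recall the problem.

\subsection{Statement of the problem}
Consider $m$ senders with peak loads $k_1,\dots,k_m$ and $n$ receivers with
peak loads $l_1,\dots,l_n$, normalized so that $\max_i k_i=\max_j l_j=0$.
One must give each channel $(i,j)$ a load $h_{i,j}\in[-\infty,0]$ such that
\begin{equation}\label{eq:plan}
 \max_j h_{i,j}=k_i\quad\text{for all }i,\qquad
 \max_i h_{i,j}=l_j\quad\text{for all }j.
\end{equation}
The channel then costs $c_{i,j}+h_{i,j}$, where $c_{i,j}\in[0,\infty)$ is
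given. The aim is to make the most expensive channel as cheap as possible,
that is, to find
\begin{equation}\label{eq:problem}
 d_c:=\inf\Big\{\max_{i,j}\,(c_{i,j}+h_{i,j})\colon
 h\text{ satisfies \eqref{eq:plan}}\Big\}.
\end{equation}

\subsection{Idempotent interpretation and earlier work}
If maximum is read as addition and sum as multiplication, then $(k_i)$ and
$(l_j)$ are the weights of two probability measures, \eqref{eq:plan}
prescribes the marginals of $h$, and \eqref{eq:problem} is the
Monge--Kantorovich problem. The solution in~\cite{BMS} cuts the matrix into
regions, one for each weight, and fills each region in order of increasing
cost until its constraints are met. The sets $S_i$, $T_j$, $R_\lambda$ and
the threshold plans used below all come from that paper.

The problem is also a max-linear program with one-sided constraints. Such
programs are classically treated by means of the greatest solution and a
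covering criterion, see \cite[Chapters~3 and~10]{But}, and the idea of that
criterion underlies Lemma~\ref{lem:split}. Lemma~\ref{lem:region} is an
elementary instance of the bottleneck min-max principle of Edmonds and
Fulkerson~\cite{EF}. We use no result from either source.

Kroshnin and Stepanov~\cite{KS} treat the general, not necessarily
discrete, problem. They obtain existence of solutions, a formula for the
optimal cost and explicit solutions, including maximal ones. We therefore
claim no priority for formula~\eqref{eq:closed} below. Only the abstract and
opening lines of~\cite{KS} were available to us, so we have not compared
our argument with its proofs. We note, however, that the theorem
of~\cite{BMS} concerns plans that are optimal on every region, which the
greatest optimal plan need not be (Example~\ref{ex:small}).

\subsection{Contribution of this note}
The simplifications are the following.
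\begin{itemize}
\item Theorem~\ref{thm:main} contains every assertion of
\cite[Theorem~4.7]{BMS}. Its proof consists of one rewriting of the
constraints (Lemma~\ref{lem:split}) and one lower bound, read off a single
row or column (Lemma~\ref{lem:region}). The original proof introduces
reduced plans to obtain a minimizer, sorts the weights, ranks the costs,
and compares the support of a minimizer with those of the threshold plans.
None of these steps is needed here, because the right threshold is written
down in advance.
\item The same argument gives existence of minimizers. It also gives, for
arbitrary weights, the closed formula stated in~\cite{BMS} for distinct
weights, and an optimal plan with at most $m+n$ finite entries.
\item This sparse plan removes the Bollob\'as--Thomason hitting time
theorem from the proof that uniqueness is rare, and yields an exponential
rate (Theorem~\ref{thm:unique}). For completeness, we also derive the other
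two probabilistic theorems of~\cite{BMS} by standard union bounds.
\end{itemize}

\section{Notation and preliminaries}

A matrix satisfying~\eqref{eq:plan} is a \emph{plan}, a pair $(i,j)$ is a
\emph{cell}, and $\Lambda$ is the set of all the weights $k_i$ and $l_j$.
As in~\cite{BMS}, we take the weights finite. This loses nothing, since a
row or column of weight $-\infty$ is identically $-\infty$ in every plan
and can be deleted. The weights need not be ordered or distinct.

For a function $h$ on a nonempty set $R$ of cells, its \emph{cost} is
$C(h):=\max_R(c+h)$ and its \emph{support} is the set where $h>-\infty$.
We write $a\vee b$ for $\max\{a,b\}$ and $\#A$ for the cardinality of $A$.

\section{Solution of the discrete max-plus transportation problem}

\subsection{Splitting a plan into regions}
Assign each cell to its row or to its column, whichever has the smaller
weight, and to both in case of a tie. Row $i$ and column $j$ receive the
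sets
\[
 S_i:=\{(i,j)\colon l_j\ge k_i\},\qquad T_j:=\{(i,j)\colon k_i\ge l_j\},
\]
which we call \emph{segments}, of weights $k_i$ and $l_j$ respectively.
They are nonempty because $\max_i k_i=\max_j l_j$. For $\lambda\in\Lambda$,
the \emph{region} $R_\lambda$ is the union of the segments of weight
$\lambda$. Thus $R_\lambda=\{(i,j)\colon\min\{k_i,l_j\}=\lambda\}$, and the
regions partition the cells. A \emph{plan of $R_\lambda$} is a function
$R_\lambda\to[-\infty,0]$ whose maximum on each segment of weight $\lambda$
is $\lambda$. It is \emph{optimal} if it has the least cost among these
functions.

\begin{lemma}\label{lem:split}
A matrix is a plan if and only if its restriction to each region is a plan
of that region.
\end{lemma}

\begin{proof}
We must show that \eqref{eq:plan} is equivalent to
\begin{equation}\label{eq:segments}
 \max_{S_i}h=k_i\quad\text{for all }i,\qquad
 \max_{T_j}h=l_j\quad\text{for all }j.
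\end{equation}
A cell $(i,j)$ outside $S_i$ has $l_j<k_i$ and lies in $T_j$, so either
system forces $h_{i,j}\le l_j<k_i$. Including or omitting such cells
therefore does not affect whether the maximum in row $i$ equals $k_i$. The
same holds for columns.
\end{proof}

\subsection{The optimal cost of a region and the main theorem}
For $t\in\mathbb R$, let $h_\lambda^t$ be the function on $R_\lambda$ equal
to $\lambda$ where $c\le t$ and to $-\infty$ elsewhere. Set
\begin{equation}\label{eq:b}
 b_\lambda:=\max\Big\{\min_A c\colon
 A\text{ is a segment of weight }\lambda\Big\}.
\end{equation}

\begin{lemma}\label{lem:region}
The function $h_\lambda^t$ is a plan of $R_\lambda$ if and only if
$t\ge b_\lambda$. For $t=b_\lambda$ it is optimal, with cost
$\lambda+b_\lambda$.
\end{lemma}

\begin{proof}
It is a plan exactly when each segment of weight $\lambda$ has a cell with
$c\le t$, that is, when $t\ge b_\lambda$. Its cost is at most $\lambda+t$.
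On a segment attaining the maximum in~\eqref{eq:b} we have
$c\ge b_\lambda$, and every plan of $R_\lambda$ takes the value $\lambda$
somewhere on that segment. Hence no plan of $R_\lambda$ costs less than
$\lambda+b_\lambda$.
\end{proof}

The two lemmas give the main result.

\begin{thm}\label{thm:main}
For each $\lambda\in\Lambda$ choose any optimal plan $h_\lambda$ of
$R_\lambda$, for instance $h_\lambda^{b_\lambda}$, which is the first of
the functions $h_\lambda^t$ to be a plan as $t$ increases. Then the matrix
$h$ equal to $h_\lambda$ on each $R_\lambda$ is an optimal plan
for~\eqref{eq:problem}, and
\begin{align}
 d_c&=\max_{\lambda\in\Lambda}\,(\lambda+b_\lambda)\label{eq:value}\\
 &=\Big(\max_i\min_{j\colon l_j\ge k_i}(k_i+c_{i,j})\Big)\vee
   \Big(\max_j\min_{i\colon k_i\ge l_j}(l_j+c_{i,j})\Big).\label{eq:closed}
\end{align}
\end{thm}

\begin{proof}
By Lemma~\ref{lem:split}, $h$ is a plan, and any plan $g$ restricts to a
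plan of each region. Hence
\[
 C(g)=\max_\lambda C(g|_{R_\lambda})\ge\max_\lambda C(h_\lambda)=C(h).
\]
Lemma~\ref{lem:region} now gives~\eqref{eq:value}, and
substituting~\eqref{eq:b} gives~\eqref{eq:closed}.
\end{proof}

\subsection{Remarks on the statement}

\begin{remark}
Here is the translation into the notation of \cite[Theorem~4.7]{BMS}.
There, $\beta_1<\dots<\beta_s$ are the values of $c$ on $R_\lambda$, the
function $h_c^r$ is our $h_\lambda^{\beta_r}$, and $m_c(\lambda)$ is the
least $r$ for which it is a plan. The pair $(i_\lambda,j_\lambda)$ is any
cell of $R_\lambda$ where $c=\beta_{m_c(\lambda)}$. Since $b_\lambda$ is a
value of $c$ on $R_\lambda$, Lemma~\ref{lem:region} gives
\[
 c_{i_\lambda,j_\lambda}=\beta_{m_c(\lambda)}=b_\lambda,\qquad
 h_c^{m_c(\lambda)}=h_\lambda^{b_\lambda}.
\]
So the two algorithms agree, and \eqref{eq:value} is the first formula of
that theorem. For decreasingly ordered weights, the conditions $l_j\ge k_i$
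and $k_i\ge l_j$ are written there as $j\le p_i$ and $i\le q_j$. So
\eqref{eq:closed} is its second formula, without the hypothesis that the
weights are distinct.
\end{remark}

In~\cite{BMS} a plan of $R_\lambda$ is required to have maximum $\lambda$
on the rows and columns of the region. Figure~1 of that paper shows that
these are to be understood as the segments of weight $\lambda$, as we have
done. The next example shows that this reading is necessary. It also shows
that an optimal plan need not be optimal on each region.

\begin{example}\label{ex:small}
Let $k=(0,0)$, $l=(0,-1)$, and
\[
 c=\begin{pmatrix}0&0\\0&2\end{pmatrix},\qquad
 h=\begin{pmatrix}0&-1\\0&-\infty\end{pmatrix},\qquad
 g=\begin{pmatrix}0&-1\\0&-2\end{pmatrix}.
\]
The regions are the two columns, and Theorem~\ref{thm:main} gives $d_c=0$
with optimal plan $h$. Requiring the maximum $-1$ in every row that merely
meets $R_{-1}$ would give the wrong value $1$. The greatest optimal plan is
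$g_{i,j}=\min\{k_i,l_j,d_c-c_{i,j}\}$. Its cost on $R_{-1}$ is $0$, while
that of $h$ is $-1$.
\end{example}

\subsection{A sparse optimal plan}

\begin{cor}\label{cor:sparse}
In each segment choose one cell minimizing $c$. Put
$h_{i,j}=\min\{k_i,l_j\}$ on the chosen cells and $h_{i,j}=-\infty$
elsewhere. Then $h$ is an optimal plan. It has at most $m+n$ finite entries
and is found in $O(mn)$ operations.
\end{cor}

\begin{proof}
The matrix $h$ satisfies~\eqref{eq:segments}, and its cost is the
expression~\eqref{eq:closed}. There are $m+n$ segments, and each cell
belongs to at most two of them.
\end{proof}

\section{Optimal cost, perfect matchings and uniqueness for random costs}

From now on $m=n$ and all the weights are zero, which is the
\emph{fundamental case} of~\cite{BMS}. There is a single region, and the
segments are the full rows and columns. Put
$G_t:=\{(i,j)\colon c_{i,j}\le t\}$. By~\eqref{eq:closed},
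\begin{equation}\label{eq:cover}
 d_c\le t\quad\Longleftrightarrow\quad
 G_t\text{ meets every row and every column}.
\end{equation}
We call $c$ a \emph{Bernoulli cost with parameter $p$} if its entries are
independent and equal $\beta_1$ with probability $p$ and $\beta_2>\beta_1$
otherwise.

\subsection{The optimal cost}
The following bound implies \cite[Theorem~5.1]{BMS}. The authors
of~\cite{BMS} mention that a short argument exists, and derive an exact
formula instead.

\begin{thm}
For a Bernoulli cost with parameter $p$,
\[
 \mathbb P(d_c\ne\beta_1)\le 2n(1-p)^n.
\]
\end{thm}

\begin{proof}
Always $d_c\ge\beta_1$. Each of the $2n$ rows and columns misses
$G_{\beta_1}$ with probability $(1-p)^n$, so \eqref{eq:cover} gives the
claim.
\end{proof}

\subsection{Perfect matching optimal plans}
A \emph{perfect matching plan} equals $0$ on the graph of a permutation and
$-\infty$ elsewhere. The next statement gives \cite[Theorem~5.5]{BMS}. The
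estimate in its proof is the standard one for the Erd\H os--R\'enyi
matching theorem~\cite{ER}, see \cite[Section~6.1]{FK}. We use only Hall's
theorem~\cite{Hall}: a finite bipartite graph with sides of equal size has
a perfect matching unless some subset $A$ of one side has a neighbourhood
$N(A)$ with $\#N(A)<\#A$.

\begin{thm}
For Bernoulli costs with parameters $p=p_n\ge(\log n)/n$ for all large $n$,
the probability that some perfect matching plan is optimal tends to $1$ as
$n\to\infty$.
\end{thm}

\begin{proof}
View $G:=G_{\beta_1}$ as a bipartite graph on the rows and columns. If $G$
has an isolated vertex, then $d_c=\beta_2$ and every perfect matching plan
is optimal. If $G$ has a perfect matching, the corresponding plan costs
$\beta_1$ and is optimal.

In the remaining case, take a smallest set $A$, on either side, with
$r:=\#N(A)<\#A$. Then $r\ge1$, and minimality gives $\#A=r+1$. Each vertex
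of $N(A)$ has at least two neighbours in $A$, since otherwise its only
neighbour could be removed from $A$. The $n-r$ vertices on the side
opposite to $A$ and outside $N(A)$ have at most $n-r-1$ neighbours in
total, so $r+1\le n-r$ by minimality. This case therefore has probability
at most
\[
 2\sum_{1\le r\le(n-1)/2}\binom n{r+1}\binom nr\binom{r+1}2^{r}
 p^{2r}(1-p)^{(r+1)(n-r)}.
\]
Let $n\ge3$ and $x:=np$. In the range of summation,
\begin{gather*}
 \binom n{r+1}\binom nr\le n\Big(\frac{en}r\Big)^{2r},\qquad
 \binom{r+1}2\le r^2,\\
 (r+1)(n-r)=n+r(n-r-1)\ge n+\frac{rn}3 .
\end{gather*}
So the probability is at most $2ne^{-x}\sum_{r\ge1}(e^2x^2e^{-x/3})^r$,
which tends to $0$ because $x\ge\log n$.
\end{proof}

\subsection{Uniqueness of optimal plans}
By \cite[Theorem~5.7]{BMS}, the probability in the next theorem tends to
zero. The proof given there relies on the Bollob\'as--Thomason theorem
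\cite[Theorem~7.11]{Bol}. It is enough instead to compare the sizes of the
supports of two optimal plans.

\begin{thm}\label{thm:unique}
Let $n\ge6$, $M>0$, and let the entries of $c$ be independent and uniform
on $[0,M]$. The probability that there is only one optimal plan with values
in $\{0,-\infty\}$ is at most $(63/64)^n+(9/10)^n$.
\end{thm}

\begin{proof}
By scaling, assume $M=1$. Theorem~\ref{thm:main} gives such a plan with
support $G_{d_c}$, and Corollary~\ref{cor:sparse} gives one supported on at
most $2n$ cells. Uniqueness therefore forces $\#G_{d_c}\le2n$. Put
$t:=3/n\le1/2$. According as $d_c\le t$ or $d_c>t$, it follows that either
$G_t$ meets every row or $\#G_t\le2n$.

By convexity, $4^{-u}\le1-u$ for $u\in[0,1/2]$. Hence a given row misses
$G_t$ with probability $(1-t)^n\ge4^{-3}$. The rows are independent, so the
first event has probability at most $(63/64)^n$. For the second, Markov's
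inequality gives
\[
 \mathbb P(\#G_t\le2n)\le4^n\,\mathbb E\,2^{-\#G_t}
 =4^n(1-t/2)^{n^2}\le(4e^{-3/2})^n\le(9/10)^n.\qedhere
\]
\end{proof}

\end{document}
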